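# Spillovers between Independent Series in Multivariate Dynamic Quantile Forecasting

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a multivariate conditional autoregressive quantile model is applied to mutually independent series, one expects its best member to treat each series separately. This paper shows that, under misspecification, it need not. The check loss minimizer can report spillovers that do not vanish with the sample size and that strictly improve out-of-sample performance. The improvement obeys a universal bound for stable one-lag recursions that are linear in the data. For any number of independent copies of a stationary Gaussian series with summable autocovariances and positive spectral density, the risk is at least the geometric mean of the risks of the best one-lag univariate recursion and of the true conditional quantile. Spillovers therefore remove at most half of the logarithmic approximation error. The constant one half is sharp for every even number of series. A version of the bound covers independent Gaussian series with different laws.

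**Keywords:** VAR for VaR, misspecification, approximation error, spurious spillovers, Hankel operator.

**JEL:** C22, C32, C53.

## 1 Introduction

Multivariate quantile models are used both to forecast tail risk and to measure how it spreads. A leading example is the VAR for VaR (VFV) of White, Kim, and Manganelli (2015), which extends the CAViaR model of Engle and Manganelli (2004) and whose off-diagonal coefficients are read as spillovers. Llorens-Terrazas (2022) studies this class under misspecification and compares the check loss minimizer with the best member of the class, the oracle. The theory in that paper allows full coefficient matrices, while its application to 24 countries uses diagonal ones. The cost of this restriction is a matter of approximation error, which an oracle inequality does not address.

This paper asks what the restriction costs when the series are *mutually independent*. No series then carries information about any other, so the natural guess is that it costs nothing. The guess is wrong. The vector of forecasts is also the memory of the recursion, and a misspecified model may do better by sharing that memory across series. Section 5 gives two independent copies of a Gaussian series for which the best diagonal specification improves on the historical quantile by 2.0%. A specification with spillovers improves on it by 8.3%, for both series at once.

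The main result determines how far this can go. Take any number of independent copies of a stationary Gaussian series with summable autocovariances and positive spectral density, and any stable one-lag VFV that is linear in the data. Then

$$
\text{risk of the VFV}\;\ge\;\sqrt{\text{risk of the best diagonal VFV}\times\text{risk of the true quantile}} .
$$

The exponent on the diagonal risk cannot be raised above one half, even with two series. For series with different laws, separate univariate recursions with fewer than two lags on average have at most twice the total logarithmic approximation error of the VFV. These bounds use Gaussianity and linearity, but the existence of useful spillovers does not (Proposition 1).

The proof must turn an arbitrary matrix recursion into scalar ones without knowing its structure. It first encodes the performance of the matrix recursion in a matrix weight on the unit circle. It then divides the log-determinant of this weight among the series and bounds the number of lags they need by a trace argument. Finally, it builds the scalar recursions with the theorem of Adamjan, Arov, and Krein (1971).

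The results connect with two bodies of work.

**Dynamic quantile models and spillovers.** White *et al.* (2015) test for off-diagonal coefficients under correct specification. Llorens-Terrazas (2022) drops correct specification but leaves the oracle undescribed. Mazzarisi, Zaoli, Campajola, and Lillo (2020) document false tail linkages that arise from omitted series or from the effect of autocorrelation on a test. The linkages found here have a different source: no series is omitted, and the forecasting gain is present in the population.

**Rational approximation.** In the Hankel norm, a decoupled system gains nothing from a coupled approximant, because the optimal error is a singular value (Adamjan *et al.*, 1971; Glover, 1984). Prediction error is not such a norm. Baratchart and Seyfert (2002) and Baratchart, Chevillard, and Qian (2016) use Hankel operators to study quadratic approximation of one scalar function in the unweighted norm, and are the closest precedents for the method. The role of the phase function in prediction goes back to Helson and Szegő (1960), and Green and Anderson (1989) use it for model reduction. The weight in Proposition 3 is a form of the maximum entropy solution of the Nehari problem (Dym and Gohberg, 1986). The new elements, as far as I know, are the comparison of coupled and decoupled predictors, its sharp constant, and the counting argument in Proposition 4.

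**Outline of the paper.** Section 2 defines the forecasts. Section 3 states the main result and Section 4 divides its proof into four propositions. Section 5 establishes sharpness and Section 6 concludes. The remaining proofs are in the Appendix.

## 2 Methodology

**Notation.** The identity matrix is $\mathbf I$. A prime denotes transposition and a star on a vector or matrix denotes conjugate transposition. The symbol $\preceq$ is the order on Hermitian matrices, and $|||B|||_1$ is the largest absolute column sum of $B$.

### 2.1 The class of forecasts

Let $\{Y_t\}_{t\in\mathbb Z}$ be a strictly stationary series in $\mathbb R^N$. Let $s:\mathbb R\to\mathbb R$ be a fixed function, applied to vectors coordinate by coordinate. Throughout, $Y_t$ and $s(Y_t)$ are integrable. The forecasts are

$$
f_{\theta t}=\omega+A\,s(Y_{t-1})+Bf_{\theta\,t-1},\qquad \theta=(\omega,A,B), \tag{1}
$$

started from a fixed $f_0$. Let $\Theta_{\rm st}$ be the set of all $\theta$ for which $B$ has spectral radius less than one. For such $\theta$, the stationary solution of (1) is

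$$
\tilde f_{\theta t}=\sum_{j\ge0}B^j\big(\omega+A\,s(Y_{t-1-j})\big).
$$

A *univariate forecast of order $d$* for series $i$ is the stationary solution of

$$
g_t=\omega+\sum_{j=1}^d\alpha_j s(Y_{i\,t-j})+\sum_{j=1}^d\beta_jg_{t-j}, \tag{2}
$$

where the coefficients are real and $1-\sum_j\beta_jz^j\neq0$ for $|z|\le1$. Order zero means a constant.

### 2.2 Loss function and estimation

Fix $\tau_1,\dots,\tau_N\in(0,1)$ and let $\rho_\tau(u)=u(\tau-I(u<0))$. Put

$$
l_t(\theta)=\frac1N\sum_{i=1}^N\rho_{\tau_i}(Y_{it}-f_{\theta it}),\qquad R_T(\theta)=\frac1T\sum_{t=1}^Tl_t(\theta).
$$

The estimator $\hat\theta_T$ is a measurable minimizer of $R_T$ over a compact set $\Theta\subset\Theta_{\rm st}$.

## 3 Theory

### 3.1 Framework

**Risk.** Following Llorens-Terrazas (2022), let $M=\lceil\gamma T\rceil$ with $\gamma>0$, and measure out-of-sample performance by

$$
R(\theta)=\mathbb E\Big[\frac1M\sum_{t=T+1}^{T+M}l_t(\theta)\,\Big|\,Y_T,\dots,Y_0\Big].
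$$

Its population counterpart is

$$
\overline R(\theta)=\frac1N\sum_{i=1}^N\overline R_i(\theta),\qquad \overline R_i(\theta)=\mathbb E\rho_{\tau_i}(Y_{it}-\tilde f_{\theta it}).
$$

**Benchmarks.** Let $r_i(d)$ be the infimum of $\mathbb E\rho_{\tau_i}(Y_{it}-g_t)$ over univariate forecasts of order $d$. It is nonincreasing in $d$. Let $r_i^*$ be the risk of the true conditional quantile of $Y_{it}$ given its entire past. The subscript $i$ is dropped when the series have the same law and quantile level.

**Diagonal specifications.** If the series are independent and $B$ is diagonal, then

$$
\overline R_i(\theta)\ge r_i(1)\quad\text{for every }i, \tag{3}
$$

whatever $A$ is. Indeed, $\tilde f_{\theta it}$ is then a univariate forecast of order one plus a term that depends only on the other series. By Jensen's inequality, replacing that term by its mean does not raise the risk.

### 3.2 Assumptions and main result

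**A.1.** *The processes $\{Y_{1t}\},\dots,\{Y_{Nt}\}$ are mutually independent.*

**A.2.** *(i) Each $\{Y_{it}\}$ is Gaussian, with absolutely summable autocovariances and a strictly positive spectral density. (ii) $s(y)=y$.*

Assumption A.2(i) includes every stationary and invertible Gaussian ARMA process. It places no limit on the order of the process or on the share of its variance that is predictable.

**Theorem 1.** *Suppose A.1 and A.2 hold.*

*(i) For every $\theta\in\Theta_{\rm st}$ and $\kappa>1$ there are integers $d_1,\dots,d_N\ge0$, equal for series with the same autocorrelation function, such that*

$$
\frac1N\sum_{i=1}^Nd_i<\frac{\kappa}{\kappa-1}
\qquad\text{and}\qquad
\sum_{i=1}^N\log\frac{r_i(d_i)}{r_i^*}\le\kappa\sum_{i=1}^N\log\frac{\overline R_i(\theta)}{r_i^*}.
$$

*(ii) If the series have the same law and quantile level, then for every $N$,*

$$
\inf_{\Theta_{\rm st}}\overline R(\theta)\ge\sqrt{r(1)\,r^*}. \tag{4}
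$$

In the setting of (ii), $r(1)$ is the oracle risk of the pooled specification $A=\alpha\mathbf I$, $B=\beta\mathbf I$. Its logarithmic approximation error $\log(r(1)/r^*)$ is thus at most twice that of the full class, which has $2N^2$ dynamic parameters. The factor does not depend on $N$, the spectrum, the quantile level, or the distance of $B$ from instability. Theorem 2 shows that it cannot be lowered.

### 3.3 Additional Discussion

The simplest way to share memory is for one series to lend its coordinate to another. This requires neither A.1 nor A.2, so it also applies to absolute value specifications.

**Proposition 1.** *Let $d_1,\dots,d_N\ge0$ be integers with $\sum_id_i\le N$. For every $\varepsilon>0$ there is $\theta\in\Theta_{\rm st}$ with $\overline R_i(\theta)\le r_i(d_i)+\varepsilon$ for all $i$.*

For example, take any series with $r_1(2)<r_1(1)$ and add an independent i.i.d. series. The allocation $(d_1,d_2)=(2,0)$ beats every specification with diagonal $B$. If the first series is a Gaussian AR(2) and $s(y)=y$, the entire approximation error disappears. Hence the halving statement in Theorem 1(ii) does not extend to arbitrary unequal laws. The construction may need large entries in $B$, whereas the example in Section 5 has $|||B|||_1<1$.

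For unequal laws, the two results locate the VFV between two univariate benchmarks. Let $\mathcal A(n)$ be the minimum of $\sum_i\log(r_i(d_i)/r_i^*)$ subject to $\sum_id_i\le n$. Under A.1 and A.2, Proposition 1 and Theorem 1(i) with $\kappa=2$ give

$$
\tfrac12\,\mathcal A(2N-1)\le\inf_{\Theta_{\rm st}}\sum_{i=1}^N\log\frac{\overline R_i(\theta)}{r_i^*}\le\mathcal A(N).
$$

Whenever spillovers lower the population risk, the estimator finds them and an out-of-sample comparison favors them.

**Corollary 1.** *Suppose A.1 holds, $\{Y_t\}$ is ergodic, and $\Theta$ contains a point $\theta^\circ$ with $\overline R(\theta^\circ)<N^{-1}\sum_ir_i(1)$. Then there is $c>0$ such that, with probability tending to one:*

*(i) the estimated matrix $B$ has an off-diagonal entry of absolute value at least $c$;*

*(ii) $R(\hat\theta_T)\le R(\theta)-c$ for every $\theta\in\Theta$ with diagonal $B$.*

## 4 Steps of the proof of Theorem 1

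Assume A.1 and A.2. Center each series and scale it to have innovation variance one. This maps the classes (1) and (2) onto themselves and preserves the ratios in Theorem 1(i).

By the Wiener–Lévy theorem, the autocovariance generating function of series $i$ equals $|\psi_i|^2$ on the unit circle. Here $\psi_i(0)=1$, and $\psi_i$ and $1/\psi_i$ are power series with real, absolutely summable coefficients. Put $\psi=\operatorname{diag}(\psi_1,\dots,\psi_N)$. Series with the same $\psi_i$ are said to form a *group*.

Let $L^2$ be the real Hilbert space of functions $x(z)=\sum_{j\in\mathbb Z}x_jz^j$ on the unit circle with $x_j\in\mathbb R^N$. Its norm is $\|x\|^2=\int|x|^2$, where $\int$ denotes the average over the circle. Note that $\bar x(z)=x(1/z)$. Let $H^2$ be the subspace with $x_j=0$ for $j<0$, and let $\Pi_{\mathcal M}$ denote orthogonal projection onto $\mathcal M$. The same notation is used for a single series, with scalar coefficients and $\psi_i$ in place of $\psi$.

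**Step 1: From check loss to a determinant.** A *filter space* is a finite-dimensional subspace $K\subset H^2$ that is closed under the backward shift $x\mapsto(x-x(0))/z$. The variance of $\sum_jx_j'Y_{t-j}$ is $\|\psi x\|^2$. The error covariance matrix $\Sigma_K\succeq\mathbf I$ of the best predictor with filters in $K$ is therefore given by

$$
\xi'\Sigma_K\xi=\min_{x\in K}\|\psi(\xi+zx)\|^2,\qquad\xi\in\mathbb R^N .
$$

**Proposition 2.** *(i) For each $\theta\in\Theta_{\rm st}$ there is a filter space $K$ with $\dim K\le N$ and*

$$
\log\det\Sigma_K\le2\sum_i\log\big(\overline R_i(\theta)/r_i^*\big).
$$

*(ii) If $K_i$ is a scalar filter space of dimension at most $d$, then, for series $i$,*

$$
2\log\big(r_i(d)/r_i^*\big)\le\log\Sigma_{K_i}.
$$

**Step 2: From the determinant to a matrix weight.** Call a closed subspace $\mathcal M\subset H^2$ *invariant* if $z\mathcal M\subset\mathcal M$. Multiplication by $\psi$ is invertible on $H^2$ and commutes with multiplication by $z$. Hence

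$$
\mathcal M=\psi^{-1}(H^2\ominus K) \tag{5}
$$

is a bijection between filter spaces of dimension $n$ and invariant subspaces of codimension $n$. Define

$$
u=\psi\bar\psi^{-1},\qquad \Gamma P=\Pi_{H^2}(\bar z\bar u\bar P),\qquad q_{\mathcal M}(P)=\|P\|^2-\|\Pi_{\mathcal M}\Gamma P\|^2 .
$$

The operator $\Gamma$ on $H^2$ is the direct sum of scalar operators $\Gamma_1,\dots,\Gamma_N$.

**Proposition 3.** *Let $K$ and $\mathcal M$ be related by (5).*

*(i) For every $\xi$, $\ \xi'\Sigma_K^{-1}\xi=\min\{q_{\mathcal M}(P):P\in H^2,\ P(0)=\xi\}$.*

*(ii) There is a measurable Hermitian matrix function $W$ on the circle, with $0\prec W\preceq\mathbf I$ and $W(\bar z)=\overline{W(z)}$ almost everywhere, such that*

$$
q_{\mathcal M}(P)\ge\int P^*WP\quad\text{for all }P\in H^2,\qquad-\int\log\det W\le\log\det\Sigma_K .
$$

**Step 3: From the matrix weight to scalar weights.** Call a real function $\ell$ on the circle *admissible* if it is integrable, bounded below by a positive constant, and satisfies $\ell(\bar z)=\ell(z)$. Let $d_i(\ell)$ be the supremum of the dimensions of the subspaces of scalar $H^2$ on which

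$$
\|\Gamma_iP\|^2>\int(1-e^{-\ell})|P|^2\quad\text{for all }P\ne0. \tag{6}
$$

**Proposition 4.** *Let $\mathcal M$ and $W$ be as in Proposition 3, with $\mathcal M$ of codimension at most $n$, where $n\ge1$. For all $\kappa>1$ and $\varepsilon>0$ there are admissible $\ell_1,\dots,\ell_N$, equal within groups, such that*

$$
\sum_{i=1}^N\ell_i=\kappa(N\varepsilon-\log\det W)\qquad\text{and}\qquad\sum_{i=1}^Nd_i(\ell_i)<\frac{\kappa}{\kappa-1}\,n .
$$

**Step 4: From scalar weights to univariate forecasts.**

**Proposition 5.** *If $\ell$ is admissible and $d_i(\ell)=d<\infty$, there is a scalar filter space $K_i$ with $\dim K_i\le d$ such that, for series $i$, $\log\Sigma_{K_i}\le\int\ell$.*

*Proof of Theorem 1.* Take $K$ from Proposition 2(i), $W$ from Proposition 3, and $\ell_i$ from Proposition 4 with $n=N$. The integers $d_i=d_i(\ell_i)$ are equal within groups and have average less than $\kappa/(\kappa-1)$. By Propositions 2(ii) and 5,

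$$
\begin{aligned}
2\sum_i\log\frac{r_i(d_i)}{r_i^*}\le\sum_i\int\ell_i
&\le\kappa N\varepsilon+\kappa\log\det\Sigma_K\\
&\le\kappa N\varepsilon+2\kappa\sum_i\log\frac{\overline R_i(\theta)}{r_i^*}.
\end{aligned}
$$

Only finitely many vectors $(d_i)$ are possible, so one of them occurs along a sequence $\varepsilon\to0$. This proves (i).

For (ii), take $\kappa=2$. The $d_i$ are all equal and less than 2, hence at most 1. By concavity of the logarithm, $\log(r(1)/r^*)\le2\log(\overline R(\theta)/r^*)$, which is (4). □

Gaussianity enters only through Proposition 2. Theorem 1 therefore also holds for mutually uncorrelated stationary series satisfying the covariance conditions in A.2(i), provided risk is root mean squared error and $r_i^*$ refers to the best linear predictor.

## 5 Application to a panel with residual seasonality

Let the series be independent copies of

$$
Y_t=\sqrt\delta\,H_t+\sqrt{1-\delta}\,\epsilon_t,\qquad H_t=-\phi H_{t-2}+\sqrt{1-\phi^2}\,\eta_t, \tag{7}
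$$

where $\delta,\phi\in(0,1)$ and all shocks are independent standard normal. At quarterly frequency, $H_t$ is a hidden annual cycle. The series has variance one, autocovariance $\delta(-\phi)^k$ at lag $2k>0$, and zero autocovariance at odd lags. It satisfies A.2(i).

**Theorem 2.** *Let $N$ be even, let the series be independent copies of (7) with a common quantile level, and let $s(y)=y$. For all $\delta,\phi\in(0,1)$ there is $\theta^\circ$ with $\det A\neq0$ and $|||B|||_1<1$ such that*

$$
\overline R_i(\theta^\circ)=\overline R(\theta^\circ)<r(1)\quad\text{for every }i.
$$

*As $\delta\to0$ with $\phi$ fixed,*

$$
\frac{\log(\overline R(\theta^\circ)/r^*)}{\log(r(1)/r^*)}\to\frac{3-\phi}{3+\phi},
\qquad
\frac{r(0)-\overline R(\theta^\circ)}{r(0)-r(1)}\to\frac{1+\phi}{1-\phi}.
$$

Letting $\phi\to1$ in the first limit shows that the right side of (4) cannot be replaced by $r(1)^\nu(r^*)^{1-\nu}$ for any $\nu>1/2$. The second limit shows that the gain over the historical quantile can be an arbitrarily large multiple of the best diagonal gain.

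The matrices of $\theta^\circ$ meet the determinant and norm restrictions of Llorens-Terrazas (2022), and Corollary 1 applies whenever $\Theta$ contains $\theta^\circ$. The forecast groups the series in pairs and uses, within each pair,

$$
f_{1t}=\omega_1-aY_{2\,t-1}-bf_{2\,t-1},\qquad f_{2t}=\omega_2+aY_{1\,t-1}+bf_{1\,t-1}. \tag{8}
$$

Every nonzero dynamic coefficient is a spillover. Each observation passes through the other forecast and returns two periods later with its sign reversed, as the cycle requires.

Table 1 reports population values, computed from closed forms in the Appendix. They are the same at every quantile level.

**Table 1: Improvement in check loss over the unconditional quantile, $\delta=0.5$, $\phi=0.96$**

| Forecast | Improvement (%) |
|---|---:|
| Best VFV with diagonal $B$ | 2.0 |
| Paired VFV (8) | 8.3 |
| Upper bound from (4), for every $N$ | 11.5 |
| True conditional quantile | 20.0 |

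## 6 Concluding Remarks

In a misspecified VFV, persistent off-diagonal estimates are not by themselves evidence of dependence, even when they improve on the diagonal model out of sample. They may reflect memory shared among independent series. Under A.1 and A.2 with identical laws, such sharing removes at most half of the logarithmic approximation error, and it can come arbitrarily close to half.

No bound of this kind is proved here for the check loss with non-Gaussian data or a nonlinear $s$. The best constant for a fixed odd $N\ge3$ also remains open.

## A Proofs

### A.1 Main Result

*Proof of Proposition 2.* Let $c_\tau=\min_\mu\mathbb E\rho_\tau(X-\mu)>0$, where $X$ is standard normal. A Gaussian error with standard deviation $\sigma$ has expected loss at least $c_\tau\sigma$, with equality for a suitable mean. In particular, $r_i^*=c_{\tau_i}$ after the normalization.

(i) Let $K=\{A'(\mathbf I-zB')^{-1}\xi:\xi\in\mathbb R^N\}$. The backward shift replaces $\xi$ by $B'\xi$, so $K$ is a filter space. Up to a constant, $\xi'(Y_t-\tilde f_{\theta t})$ is obtained from the data by the filter $\xi-zA'(\mathbf I-zB')^{-1}\xi$. The covariance matrix $\Omega$ of the forecast error therefore satisfies $\Omega\succeq\Sigma_K$. By Hadamard's inequality,

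$$
\det\Sigma_K\le\det\Omega\le\prod_i\Omega_{ii}\le\prod_i\big(\overline R_i(\theta)/r_i^*\big)^2 .
$$

(ii) Since $r_i$ is nonincreasing, assume $\dim K_i=d$. The powers of the backward shift on $K_i$ tend to zero. Its characteristic polynomial $\lambda^d-\sum_j\beta_j\lambda^{d-j}$ is therefore real with all roots in the open unit disc. By the Cayley–Hamilton theorem, $(1-\sum_j\beta_jz^j)x(z)$ is a polynomial of degree less than $d$ for every $x\in K_i$. Thus $\mu-\sum_jx_jY_{i\,t-1-j}$ has the form (2) for every constant $\mu$. Optimizing over $x$ and $\mu$ gives $r_i(d)\le c_{\tau_i}\Sigma_{K_i}^{1/2}$. □

*Proof of Proposition 3.* Since $u$ is unitary on the circle,

$$
\|\bar P+zuQ\|^2=\|P\|^2+2\langle\Gamma P,Q\rangle+\|Q\|^2\qquad\text{for }P,Q\in H^2 .
$$

It follows that

$$
q_{\mathcal M}(P)=\min_{Q\in\mathcal M}\|\bar P+zuQ\|^2=\min_{Q\in\mathcal M}\big\|\bar\psi^{-1}\big(\overline{\psi P}+z\psi Q\big)\big\|^2. \tag{9}
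$$

(i) Consider the linear functional $\psi e\mapsto\xi'e(0)$, defined for $e\in\mathbb R^N+zK$. Its squared norm is

$$
\sup_{\zeta\neq0}\frac{(\xi'\zeta)^2}{\zeta'\Sigma_K\zeta}=\xi'\Sigma_K^{-1}\xi .
$$

This is also the smallest value of $\|y\|^2$ among the $y\in L^2$ that represent the functional, that is, those with $\langle\bar\psi y,e\rangle=\xi'e(0)$ for all such $e$. That condition holds exactly when $\bar\psi y=\bar p+zr$ with $p\in H^2$, $p(0)=\xi$ and $r\in H^2\ominus K$. Write $p=\psi P$ and $r=\psi Q$, so that $P(0)=\xi$ and $Q\in\mathcal M$. The claim now follows from (9).

(ii) Write $q=q_{\mathcal M}$. In (9), the functions $\overline{\psi P}$ and $z\psi Q$ are orthogonal, and $\psi^{\pm1}$ are bounded. Hence $c\|P\|^2\le q(P)\le\|P\|^2$ for some $c>0$. Moreover, $\|\bar z\bar P+zuQ\|=\|\bar P+zu(zQ)\|$ and $z\mathcal M\subset\mathcal M$, so

$$
q(zP)\ge q(P). \tag{10}
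$$

The minimizer in (i) is unique, linear in $\xi$, and $q$-orthogonal to $zH^2$. Write it as $a(z)\xi$, where $a$ is a matrix power series with $a(0)=\mathbf I$.

Any $P\in H^2$ can be written as $P=a\xi_0+zP_1$ with $\xi_0=P(0)$ and $P_1\in H^2$. By orthogonality and (10),

$$
q(P)=\xi_0'\Sigma_K^{-1}\xi_0+q(zP_1)\ge\xi_0'\Sigma_K^{-1}\xi_0+q(P_1).
$$

Iterating gives vectors $\xi_j$ with $q(P)\ge\sum_j\xi_j'\Sigma_K^{-1}\xi_j$ and $P=a\sum_j\xi_jz^j$ as formal power series. The formal power series $D=\Sigma_K^{-1/2}a^{-1}$ therefore satisfies

$$
\|DP\|^2\le q(P)\le\|P\|^2\qquad\text{for all }P\in H^2 .
$$

Thus $D$ is a contractive multiplier of $H^2$, and also of its complexification, since $D$ has real coefficients. Consequently $D$ is bounded and analytic in the disc, and $W=D^*D\preceq\mathbf I$ on the circle. The symmetry of $W$ follows from the real coefficients. Jensen's inequality for the bounded analytic function $\det D$ gives

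$$
\int\log\det W\ge\log|\det D(0)|^2=-\log\det\Sigma_K .
$$

In particular, $W\succ0$ almost everywhere. □

*Proof of Proposition 4.* Put $V=e^{-\varepsilon}W$. Then $q_{\mathcal M}(P)\ge\int P^*VP$ for all $P\in H^2$.

*Choice of the weights.* Fix a point of the circle at which $0\prec V\preceq e^{-\varepsilon}\mathbf I$. For a real matrix $\Lambda=\operatorname{diag}(\ell_1,\dots,\ell_N)$, define

$$
Z=\Lambda-\log\big(e^{\Lambda/2}Ve^{\Lambda/2}\big).
$$

Then $\operatorname{tr}Z=-\log\det V$. The matrix logarithm is operator monotone, so $Z\succeq\varepsilon\mathbf I$.

Consider the compact convex set of nonnegative vectors $(\ell_i)$ that are constant within groups and sum to $-\kappa\log\det V$. The map that replaces $\ell_i$ by $\kappa$ times the average of $Z_{jj}$ over the group of $i$ is continuous and sends this set into itself. By Brouwer's theorem it has a fixed point. At a fixed point, $\ell_i\ge\kappa\varepsilon$ for all $i$, and

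$$
\sum_{j\in G}Z_{jj}=\frac1\kappa\sum_{j\in G}\ell_j\quad\text{for every group }G. \tag{11}
$$

With a single group, the fixed point is simply $\ell_i=-(\kappa/N)\log\det V$.

The pairs consisting of a matrix $V$ and a fixed point form a Borel set with nonempty compact sections. The fixed point can therefore be chosen as a Borel function of $V$ (Kechris, 1995, Theorem 18.18). Make this choice on the upper half of the circle and set $\ell_i(\bar z)=\ell_i(z)$. This preserves (11), because conjugating $V$ does not change the diagonal of $Z$. The resulting functions are admissible and have the required sum.

Apply the inequality $X\succeq\mathbf I+\log X$ to $X=e^{\Lambda/2}Ve^{\Lambda/2}$. It gives

$$
V\succeq e^{-\Lambda}+C-F,\qquad C=\Lambda e^{-\Lambda}\succ0,\qquad F=e^{-\Lambda/2}Ze^{-\Lambda/2}\succeq0. \tag{12}
$$

Since $\Lambda$ is constant within groups, (11) implies

$$
\sum_{j\in G}F_{jj}=\frac1\kappa\sum_{j\in G}C_{jj}\quad\text{for every group }G. \tag{13}
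$$

The function $C$ is bounded, and by (13) so is $F$.

*Counting.* For each $i$, let $\mathcal V_i$ be a finite-dimensional subspace on which (6) holds with $\ell=\ell_i$. Use the same subspace for all members of a group. Let $\mathcal V=\mathcal V_1\times\dots\times\mathcal V_N\subset H^2$ and $k=\dim\mathcal V$. It suffices to show that $k<\kappa n/(\kappa-1)$, and one may assume $k>0$.

The subspace $\mathcal U=\{P\in\mathcal V:\Gamma P\in\mathcal M\}$ has dimension at least $k-n$. For nonzero $P\in\mathcal U$, (6) gives

$$
\int P^*VP\le q_{\mathcal M}(P)=\sum_i\big(\|P_i\|^2-\|\Gamma_iP_i\|^2\big)<\int P^*e^{-\Lambda}P .
$$

Combining this with (12),

$$
\int P^*FP>\int P^*CP\qquad\text{for all nonzero }P\in\mathcal U. \tag{14}
$$

Equip $\mathcal V$ with the inner product whose squared norm is $\int P^*CP$. Since $C$ is diagonal and constant within groups, $\mathcal V$ has an orthonormal basis of vectors $p\,e_j$. Here $e_j$ is a coordinate vector, and the scalar function $p$ runs through the same list for all $j$ in a group. Summing over this basis and using (13) shows that the nonnegative form $\int P^*FP$ has trace $k/\kappa$.

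By (14), this form has at least $\dim\mathcal U$ eigenvalues greater than one. Therefore

$$
k-n\le\dim\mathcal U<k/\kappa,
$$

which is the claim. □

*Proof of Proposition 5.* The proof uses the following theorem of Adamjan, Arov, and Krein (1971); see also Peller (2003, Ch. 4).

> Let $\mathsf H$ be a compact operator on the space of square-summable complex sequences whose $(j,k)$ entry depends only on $j+k$. Let $s_1\ge s_2\ge\cdots$ be its singular values. For each $d\ge0$ there is exactly one Hankel operator $\mathsf H_d$ of rank at most $d$ with $\|\mathsf H-\mathsf H_d\|=s_{d+1}$.

Let $w$ be the outer function with $|w|^2=1-e^{-\ell}$ and $w(0)>0$. Since $\ell$ is admissible, $w$ and $1/w$ are bounded analytic functions with real coefficients.

Define $\mathsf HP=\Gamma_i(P/w)$. Its $(j,k)$ entry is $\langle\bar u_i/\bar w,z^{j+k+1}\rangle$, so it is a real Hankel operator. The operator $\Gamma_i$ is compact, because its continuous symbol is a uniform limit of trigonometric polynomials. Hence $\mathsf H$ is compact too.

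Inequality (6) reads $\|\mathsf H(wP)\|>\|wP\|$. The definition of $d$ thus gives $s_{d+1}\le1$.

By uniqueness, $\mathsf H_d$ equals its complex conjugate, so it is real and symmetric. Let $\mathcal M_i$ be its kernel in $H^2$. This subspace has codimension at most $d$, and it is invariant because $\mathsf H_d$ is Hankel. Symmetry gives $\Pi_{\mathcal M_i}\mathsf H_d=0$, so $\|\Pi_{\mathcal M_i}\mathsf H\|\le1$. Therefore

$$
q_{\mathcal M_i}(P)\ge\|P\|^2-\|wP\|^2=\int e^{-\ell}|P|^2\ge P(0)^2\exp\Big(-\int\ell\Big).
$$

The last step uses Jensen's inequality and $\int\log|P|\ge\log|P(0)|$. Let $K_i$ correspond to $\mathcal M_i$ through (5). Proposition 3(i), applied to series $i$ alone, gives $\Sigma_{K_i}^{-1}\ge\exp(-\int\ell)$. □

### A.2 Remaining Results

*Proof of Proposition 1.* For each $i$ with $d_i\ge1$, choose a forecast (2) with risk at most $r_i(d_i)+\varepsilon$. It is the first coordinate of the stable recursion

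$$
x_{jt}=\omega I(j=1)+\alpha_js(Y_{i\,t-1})+\beta_jx_{1\,t-1}+x_{j+1\;t-1},\qquad j=1,\dots,d_i,
$$

where $x_{d_i+1\;t}=0$. Call the other coordinates auxiliary.

Since $\sum_id_i\le N$, there are no more auxiliary coordinates than series with $d_i=0$. Add identically zero coordinates until the two numbers agree, and assign one auxiliary coordinate $\zeta_{it}$ to each such series. Forecast that series by $q_i+\eta\zeta_{it}$, where $q_i$ is its unconditional quantile and $\eta>0$. Its risk is at most $r_i(0)+\eta\mathbb E|\zeta_{it}|$.

The vector of forecasts is an invertible affine function of the stacked $N$-dimensional state. It therefore solves (1) with a stable $B$. Taking $\eta$ small completes the proof. □

*Proof of Corollary 1.* By compactness, $\sup_\Theta|||B^j|||_1\le C\varrho^j$ for some $C<\infty$ and $\varrho<1$. The losses of the stationary forecasts thus form an integrable, stationary and ergodic sequence in the space of continuous functions on $\Theta$. In particular, $\overline R$ is continuous.

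Also, $f_{\theta t}-\tilde f_{\theta t}=B^t(f_0-\tilde f_{\theta0})$ tends to zero geometrically in mean, uniformly on $\Theta$. The mean ergodic theorem in separable Banach spaces gives $\mathbb E\sup_\Theta|R_T-\overline R|\to0$. Applied to the out-of-sample average, together with Jensen's inequality for conditional expectations, it also gives $\mathbb E\sup_\Theta|R-\overline R|\to0$.

Let $3\Delta=N^{-1}\sum_ir_i(1)-\overline R(\theta^\circ)>0$. With probability tending to one, $\hat\theta_T$ lies in the compact set

$$
\{\theta\in\Theta:\overline R(\theta)\le\overline R(\theta^\circ)+\Delta\}.
$$

By (3), this set contains no point with diagonal $B$, which gives (i). Every point with diagonal $B$ has population risk at least $2\Delta$ above that of any point in the set. Uniform convergence of $R$ then gives (ii). □

*Proof of Theorem 2.* Consider one pair of series, and let $\gamma_h$ be their common autocovariance. Put

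$$
J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad X_t=\sum_{j\ge1}b^{j-1}J^jY_{t-j},\qquad x=b^2<1 .
$$

The odd autocovariances vanish, and $\gamma_{2k}J^{2k}=\delta\phi^{|k|}\mathbf I$ for $k\neq0$. Hence

$$
\operatorname{Cov}(X_t,Y_t)=\frac{\delta\phi b}{1-\phi x}\,\mathbf I,
$$

$$
\operatorname{Var}(X_t)=\frac1{1-x}\sum_{h\in\mathbb Z}b^{|h|}\gamma_hJ^h=\frac{1-(1-2\delta)\phi x}{(1-x)(1-\phi x)}\,\mathbf I .
$$

Replacing $J$ by $\mathbf I$ produces the regressor of a univariate forecast of order one, and replaces $\phi$ by $-\phi$ in both formulas. The variance of each series explained by its regressor is therefore $V_-(x)$ in the paired case and $V_+(x)$ in the univariate case, where

$$
V_\pm(x)=\frac{\delta^2\phi^2x(1-x)}{(1\pm\phi x)\big(1\pm(1-2\delta)\phi x\big)} .
$$

Let $v_\pm=\max_{[0,1]}V_\pm$. Both maxima are attained in $(0,1)$. Both denominators are positive, and that of $V_+$ exceeds that of $V_-$ by $4(1-\delta)\phi x$. Hence $v_->v_+$.

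Define $\theta^\circ$ by taking $A$ and $B$ block diagonal with blocks $aJ$ and $bJ$. Here $b\in(0,1)$ is chosen so that $b^2$ maximizes $V_-$, and $a\neq0$ is the coefficient in the regression of $Y_{it}$ on $X_{it}$. The mean forecast $(\mathbf I-B)^{-1}\omega$ can take any value, so choose $\omega$ optimally. Then $\det A\ne0$, $|||B|||_1=b<1$, and

$$
\overline R_i(\theta^\circ)=c_\tau\sqrt{1-v_-}<c_\tau\sqrt{1-v_+}=r(1),\qquad r(0)=c_\tau .
$$

For the limits, put $g=\phi^2/(1-\phi^2)$. As $\delta\to0$, $V_\pm(x)/\delta^2$ converges uniformly on $[0,1]$ to $\phi^2x(1-x)/(1\pm\phi x)^2$. This function is largest at $x=1/(2\pm\phi)$, so

$$
\frac{v_\pm}{\delta^2}\to\frac{\phi^2}{4(1\pm\phi)}=g\,\frac{1\mp\phi}{4}.
$$

The second limit follows.

Next, $S(z)=\sum_h\gamma_hz^h$ equals $1+O(\delta)$ uniformly on the circle, and $\int S=1$. The Kolmogorov–Szegő formula gives

$$
2\log(r^*/c_\tau)=\int\log S=-\sum_{h\ge1}\gamma_h^2+O(\delta^3)=-\delta^2g+O(\delta^3).
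$$

Consequently,

$$
2\log\frac{\overline R(\theta^\circ)}{r^*}=\delta^2g\,\frac{3-\phi}4+o(\delta^2),\qquad
2\log\frac{r(1)}{r^*}=\delta^2g\,\frac{3+\phi}4+o(\delta^2),
$$

which gives the first limit. □

*Computation of Table 1.* At $\delta=1/2$, $V_\pm$ is largest at $x=1/(1+\sqrt{1\pm\phi})$, and $v_\pm=(\sqrt{1\pm\phi}-1)^2/4$. For $\phi=0.96$ this gives $v_+=0.04$ and $v_-=0.16$. Moreover, $S(z)=|0.8+0.6z^2|^2/|1+0.96z^2|^2$, so $r^*=0.8\,c_\tau$. Relative to $r(0)$, the risks in the four rows are $\sqrt{0.96}$, $\sqrt{0.84}$, $(0.8\sqrt{0.96})^{1/2}$ and $0.8$.
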